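# MANIFOLD PCA AND JORDAN ALGEBRAS: THE TOTALLY GEODESIC SUBMANIFOLDS OF KENDALL'S SHAPE SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Principal components of dimension greater than one are naturally modelled by totally geodesic submanifolds. We determine all connected totally geodesic submanifolds of the strata of Kendall's shape spaces $\Sigma_m^k$, for all $k>m$, together with their embeddings. Locally they are joins of real, complex and quaternionic shape spaces and round spheres. A variant of the list covers covariance matrices of fixed rank under the Bures–Wasserstein metric. The classification rests on a general theorem: a connected Riemannian manifold has an immersion into a vector space that turns all unit speed geodesics into ellipses $\alpha_0+\alpha_1\cos 2t+\alpha_2\sin 2t$ if and only if it has a local isometry to the trace one part of a rank stratum in the cone of a Euclidean Jordan algebra. For spatial configurations, a dimension $1\le d\le 3k-7$ is available for manifold PCA exactly if $d\le 2k-4$ or $d\equiv2 \pmod 3$. In each of these dimensions a best fitting subspace exists. For $d>2k-4$ and full Procrustes residuals it is obtained from a single eigendecomposition.

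*Key words and phrases:* Bures–Wasserstein metric, extrinsic analysis, Jordan algebras, principal component analysis, shape analysis, totally geodesic submanifolds.

## 1. Introduction

In this paper we determine which subspaces of landmark shape space can play the role that affine subspaces play in classical principal component analysis (PCA). We first describe the problem and the earlier work, and then the two theorems that solve it.

**Geodesic and Manifold PCA.** Huckemann, Hotz and Munk (2010) built PCA on quotient spaces from generalized geodesics. In their Section 7 they propose fitting submanifolds of higher dimension, which they call *manifold PCA*. The closest analog of an affine subspace is a *totally geodesic* submanifold, one that every tangent geodesic follows. They suggest that for shapes in three or more dimensions such submanifolds may exist in certain dimensions only. In Section 2.6 of their rejoinder they also ask for an extrinsic PCA on spaces with a well-behaved embedding. We find that the two questions are closely linked.

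**Symmetric and Non-Symmetric Spaces.** In a symmetric space, total geodesy is an algebraic condition at one point. Wolf (1963) solved it in rank one, which includes the planar shape spaces $\Sigma_2^k=\mathbb CP^{k-2}$. Mostow (1955) characterized it for positive definite matrices with the affine invariant metric. Marsland, McLachlan and Curry (2019) base a PCA on such results.

For $m\ge3$, Kendall's spaces are not homogeneous and have unbounded curvature. Their reflection versions are the unit trace parts of the Bures–Wasserstein spaces of covariance matrices, cf. Bhatia, Jain and Lim (2019). Some totally geodesic submanifolds are familiar there, such as fixed sets of isometries and families of commuting covariances, but we know of no classification. Existing methods use other families of subspaces, e.g., Jung, Dryden and Marron (2012) and Pennec (2018), or single geodesics, e.g., Vesseron, Cazelles, Le Brigant and Klein (2025).

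**Elliptic Geodesics.** The Gram matrix of a pre-shape moves on an ellipse along every geodesic, and totally geodesic submanifolds inherit this property. Theorem 3.2 determines all Riemannian manifolds that have an immersion of this kind. No completeness, analyticity or group action is assumed. Every such manifold comes from a Euclidean Jordan algebra.

Little (1976) and Sakamoto (1977) classified *isometric* immersions with planar geodesics and found only symmetric spaces. Our immersions need not be isometric, and most of the resulting spaces are not symmetric. The closest precursor of our argument is due to Mendes and Radeschi (2020). They showed that the basic quadratic polynomials of a singular Riemannian foliation of a sphere form a Jordan algebra under the inner product of gradients. We use the same product. As we have no ambient matrices, we derive the Jordan identity from Poisson brackets, in the spirit of Tits (1962). For the opposite direction, from a Jordan algebra to a geometry, see Meng (2011) and Ciaglia, Jost and Schwachhöfer (2023).

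**The Classification.** Theorem 4.2 shows that a totally geodesic submanifold of $\Sigma_m^k$ splits into orthogonal blocks of four types, and lists all embeddings of each type. For $m=3$ only three families remain:

1. shape spaces with fewer landmarks,
2. complex projective spaces of planar shapes and their joins with spheres, and
3. images of horizontal great spheres.

In the next section we collect background on shape spaces and Jordan algebras. Section 3 treats elliptic geodesics, and Section 4 contains the classification. In Section 5 we apply it to manifold PCA, and we close with a discussion.

## 2. Shape Spaces, Cones and Jordan Algebras

All manifolds and maps are smooth, and submanifolds may be immersed.

### 2.1. Kendall's shape spaces

Let $n=k-1\ge m$, and let $M(m,n)$ be the Euclidean space of real $m\times n$ matrices. Shape space $\Sigma_m^k$ is the unit sphere of $M(m,n)$ modulo left multiplication by $SO(m)$, cf. Kendall, Barden, Carne and Le (1999). The *Gram matrix* $x^Tx$ determines the shape $[x]$ up to reflection. A line $x+tv$ is *horizontal* if and only if
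$$vx^T \text{ is symmetric.}\tag{2.1}$$
*Generalized geodesics* are the projections of horizontal great circles.

The *strata* of $\Sigma_m^k$ are its manifold part, consisting of the shapes of rank at least $m-1$, and the sets of shapes of a fixed rank $m'\le m-2$. The latter are quotients of the unit matrices of full rank in $M(m',n)$ by $O(m')$. Each stratum is thus the quotient of an open part of a sphere by a free isometric action.

The geodesics of a stratum are the generalized geodesics that run in it. Indeed, a horizontal line of locally constant rank keeps its column space. To see this, rotate $x$ so that it has a block $x_1$ of independent rows followed by zero rows. By (2.1), the lower block of $v$ satisfies $v_2x_1^T=0$, so $v_2\neq0$ would raise the rank.

A *totally geodesic submanifold of $\Sigma_m^k$* is an isometric immersion of a connected Riemannian manifold into a stratum that maps geodesics to geodesics.

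### 2.2. Cones

The cone $C$ over a Riemannian manifold $N$ is $(0,\infty)\times N$ with the metric $d\varrho^2+\varrho^2g_N$. Over a unit speed geodesic $\gamma(t)$ of $N$ lies a flat sector with polar coordinates $(\varrho,t)$. The geodesics of $C$ are the straight lines in these sectors. Hence an immersion is totally geodesic if and only if its cone is. Moreover, for a function $F$ on $N$, the function $\varrho^2F$ is a polynomial of degree at most two along all geodesics of $C$ if and only if
$$F(\gamma(t))=\alpha_0+\alpha_1\cos2t+\alpha_2\sin2t\tag{2.2}$$
for all unit speed geodesics $\gamma$ of $N$, with coefficients depending on $\gamma$.

### 2.3. Jordan shape spaces

Let $J$ be a finite-dimensional commutative real algebra with product $\circ$ and unit $e$. Write $L(a)b=a\circ b$, $a^2=a\circ a$ and $P(a)=2L(a)^2-L(a^2)$. It is a *Euclidean Jordan algebra* if $L(a)$ always commutes with $L(a^2)$, and a sum of squares $\sum a_i^2$ vanishes only when all $a_i$ do. We use the following classical facts. For the first three see Faraut and Korányi (1994, Chaps. II–V and VIII), and for the last see Jacobson (1968).

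**(J1)** $J$ is spanned by idempotents. With the Jordan trace, $\operatorname{tr}(a\circ b)$ is an inner product for which all $L(a)$ are symmetric. The squares form a closed self-dual cone, and $L(a)$ is positive semidefinite if $a$ is a square.

**(J2)** $J$ is a direct sum of simple ideals $J_1,\dots,J_s$. A simple algebra is one of the following:

- the Hermitian matrices $H_\nu(\mathbb F)$ over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, with $a\circ b=(ab+ba)/2$;
- a *spin factor* $\mathbb R\oplus\mathbb R^q$, $q\ge2$, with $(\lambda,u)^2=(\lambda^2+|u|^2,2\lambda u)$;
- the octonionic algebra $H_3(\mathbb O)$.

The $H_2(\mathbb F)$ are the spin factors with $q=2,3,5$. In a spin factor, $\det(\lambda,u)=\lambda^2-|u|^2$ satisfies $\det (P(b)a)=(\det b)^2\det a$.

**(J3)** Fix $r=(r_1,\dots,r_s)$. The squares $a=(a_1,\dots,a_s)$ with $\operatorname{rank}a_j=r_j$ form a connected analytic submanifold $\Omega=\Omega_1\times\dots\times\Omega_s$ with tangent space $J\circ a$ at $a$. The maps $P(\exp f)=\exp 2L(f)$, $f\in J$, preserve $\Omega$ and hence generate a transitive group. If all $r_j\ge1$, then $\Omega$ spans $J$, and $e$ is a sum of elements of $\Omega$.

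**(J4)** A *representation* of $J$ is a linear map $\varphi$ into the symmetric operators on a Euclidean space $W$, with $\varphi(e)=I$ and $\varphi(a^2)=\varphi(a)^2$. These identities imply $\varphi(P(b)a)=\varphi(b)\varphi(a)\varphi(b)$, and $W$ splits orthogonally according to the simple ideals. The algebra $H_3(\mathbb O)$ has no representation with $W\ne0$. A spin factor acts by $\varphi(\lambda,u)=\lambda+\gamma(u)$, where $\gamma(u)=\sum u_i\gamma_i$ and $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}$. For $H_\nu(\mathbb R)$, for $H_\nu(\mathbb C)$ with $\nu\ge2$, and for $H_\nu(\mathbb H)$ with $\nu\ge3$, every representation is isomorphic to left multiplication on some matrix space $\mathbb F^{\nu\times\mu}$.

By (J1) and (J3), a Riemannian metric on $\Omega$ is well defined by
$$\|f\circ a\|_a^2=\tfrac14\operatorname{tr}(f^2\circ a).\tag{2.3}$$
The gradient of $a\mapsto\operatorname{tr}(f\circ a)$ is $4f\circ a$. Taking $f=e$, and noting that $a\mapsto\lambda a$ multiplies the metric by $\lambda$, we see that $\Omega$ is a cone with $\varrho^2=\operatorname{tr}a$.

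**Definition 2.1.** We call $\Sigma(J,r)=\{a\in\Omega:\operatorname{tr}a=1\}$ a *Jordan shape space*.

For $J=H_\nu(\mathbb F)$, the map $y\mapsto y^*y$ identifies $\Sigma(J,r)$ with the unit matrices of full rank in $\mathbb F^{r\times\nu}$ modulo $O(r)$, $U(r)$ or $Sp(r)$. These are the real, complex and quaternionic shape spaces. A spin factor with $r=1$ gives the sphere $S^{q-1}$ of curvature 4. Direct sums give products of cones, that is, spherical joins.

**Lemma 2.2.** *The geodesics of $\Omega$ starting at $a$ are, for small $t$, the quadratic curves $a(t)=P(e+tf)a$, $f\in J$. Their squared speed is $\operatorname{tr}(f^2\circ a)$.*

**Proof.** Let $f_t=f\circ(e+tf)^{-1}$ and $\psi_t(b)=\frac12\operatorname{tr}(f_t\circ b)$. Since $P(e+tf)=\exp2L(\log(e+tf))$ and all operators involved commute,
$$\dot a(t)=2f_t\circ a(t)=\nabla\psi_t(a(t)).$$
From $\dot f_t=-f_t^2$ we get $\partial_t\psi_t+\frac12\|\nabla\psi_t\|^2=0$. The gradient of this equation says that $a(t)$ has zero acceleration. The initial velocities $2f\circ a$ exhaust the tangent space. $\square$

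## 3. Riemannian Manifolds with Elliptic Geodesics

Let $N$ be a connected Riemannian manifold with cone $C$.

**Definition 3.1.** An immersion $F$ of $N$ into a finite-dimensional vector space is *elliptic* if it satisfies (2.2). We denote by $J(N)$ the space of functions on $C$ that are homogeneous of degree two in $\varrho$ and are polynomials of degree at most two along every geodesic. For $f,g\in J(N)$ we put
$$f\circ g=\tfrac14\langle\nabla f,\nabla g\rangle .$$

**Theorem 3.2.** *A connected Riemannian manifold $N$ has an elliptic immersion if and only if there is a local isometry $a$ from $N$ to a Jordan shape space $\Sigma(J,r)$. In that case one can take $J=J(N)$, with all $r_j\ge1$, in such a way that the extension of $a$ to the cones satisfies*
$$f(p)=\operatorname{tr}(f\circ a(p))\qquad(f\in J(N),\ p\in C).\tag{3.1}$$
*In particular, every elliptic immersion of $N$ is a linear function of $a$.*

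**Lemma 3.3.** *For every connected $N$, the space $J(N)$ is a Euclidean Jordan algebra with unit $\varrho^2$.*

**Proof.** If the 2-jet of $f\in J(N)$ vanishes at $p$, then $f$ vanishes on all geodesics from $p$, and hence near $p$. By connectedness $f=0$. So $J(N)$ is finite-dimensional.

Regard functions on $C$ as functions on the cotangent bundle, with its Poisson bracket. A prime denotes the derivative along the geodesic flow, which is a derivation of the bracket. For $f,g\in J(N)$ we have
$$f'''=g'''=0,\qquad\{f,g\}=0,\qquad h:=\{f,g'\}=\langle\nabla f,\nabla g\rangle .$$
Differentiating $\{f,g\}=0$ three and four times gives
$$\{f'',g'\}+\{f',g''\}=0,\qquad\{f'',g''\}=0.$$
Therefore
$$h'=\{f',g'\}+\{f,g''\},\qquad h''=\{f',g''\},\qquad h'''=0 .\tag{3.2}$$
As $h$ is homogeneous of degree two, $f\circ g\in J(N)$.

Now let $g=f$. By (3.2), the Jacobi identity for $f,f',f''$ reads
$$\{f,h''\}-\{f',h'\}+\{f'',h\}=0.$$
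Differentiating $\{f,h\}=0$ twice gives
$$\{f,h''\}+2\{f',h'\}+\{f'',h\}=0.$$
Thus $\{f',h'\}=0$, which means that the vector fields $\nabla f$ and $\nabla h$ commute. Since $L(f)$ is differentiation along $\nabla f/4$, the operators $L(f)$ and $L(f\circ f)$ commute.

Homogeneity gives $\varrho^2\circ f=f$. Finally, if $\sum f_i\circ f_i=0$, then every $f_i$ is constant, and so zero by homogeneity. $\square$

**Proof of Theorem 3.2.** By Lemma 2.2 and Section 2.2, a local isometry to $\Sigma(J,r)\subset J$ is an elliptic immersion.

Conversely, let $F$ be elliptic. Then $J=J(N)$ contains $\varrho^2$ and the components of $\varrho^2F$, so the gradients of its elements span every tangent space of $C$. Define $a:C\to J$ by (3.1). Then $\operatorname{tr}a=\varrho^2$. Also $\operatorname{tr}(f^2\circ a)=\frac14\|\nabla f\|^2\ge0$ for all $f$, so $a(p)$ is a square by self-duality. For $f,g\in J$,
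$$\operatorname{tr}\big(g\circ da(\nabla f)\big)=\langle\nabla f,\nabla g\rangle=4\operatorname{tr}\big(g\circ(f\circ a)\big),$$
that is, $da(\nabla f)=4f\circ a$.

Any two points of $C$ are joined by finitely many integral curves of gradients $\nabla f$. Along these, $a$ moves by $\exp 4tL(f)$, so $a(C)$ lies in a single $\Omega$. The differential $da$ maps onto the tangent space $J\circ a$, and (2.3) gives $\|da(\nabla f)\|^2=\|\nabla f\|^2$. Hence $a$ is a local isometry. By (3.1), $a(C)$ spans $J$, so no $r_j$ is zero. $\square$

## 4. The Totally Geodesic Submanifolds of Kendall's Shape Spaces

### 4.1. Blocks and the classification

For $W=\mathbb F^{\nu\times\mu}$ and a column $u\in\mathbb F^\nu$, let $i_u:\mathbb F^{1\times\mu}\to W$ be the map $w\mapsto uw$. For a real symmetric operator $K$ on $W$ we write
$$K(u,v)=i_u^TKi_v .$$
This is real bilinear in $u,v$, and $K(u,v)^T=K(v,u)$. The trace of a real operator is denoted by $\operatorname{Tr}$.

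**Table 1.** The four types of blocks. Here $\kappa=\dim_{\mathbb R}\mathbb F$, and $B$ is any symmetric operator commuting with $\varphi(J)$. In type II, $A$ is symmetric and complex antilinear, with $A(u,v)=A(v,u)$ for all $u,v$. In type III, the $Z_i$ are skew and anticommute with every $\gamma_j$.

| Type | $J$ | Rank | $\dim\Omega$ | $\operatorname{rank}\varphi(a)$ | Condition on $K$ |
|---|---|---|---|---|---|
| I | $H_\nu(\mathbb R)$, $\nu\ge1$ | $r=1$ | $\nu$ | $\mu$ | $K(u,v)=K(v,u)$ for all $u,v$ |
| II | $H_\nu(\mathbb C)$, $\nu\ge2$ | $r=1$ | $2\nu-1$ | $2\mu$ | $K=B+A$ |
| III | $\mathbb R\oplus\mathbb R^q$, $q\ge4$ | $r=1$ | $q$ | $\frac12\dim W$ | $K=B+\sum_i\gamma_iZ_i$ |
| IV | $H_\nu(\mathbb F)$, $\nu\ge3$ | $r\ge2$, or $r=1$ and $\mathbb F=\mathbb H$ | $r+\kappa\big(\nu r-\frac{r(r+1)}2\big)$ | $\kappa r\mu$ | $K=B$ |

**Definition 4.1.** A *block* $(J,r,\varphi,T)$ consists of a simple algebra $J$, a rank $r$, a representation $\varphi$ on $W\neq0$, and a linear map $T:\mathbb R^n\to W$, such that $J$, $r$ and $K=TT^T$ are as in a row of Table 1.

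Given finitely many blocks, let $m_j$ be the rank of $\varphi_j(a_j)$ for $a_j\in\Omega_j$. The blocks are *admissible* for $\Sigma_m^k$ if
$$T_iT_j^T=0\quad(i\ne j),\qquad \operatorname{Tr}(K_j\varphi_j(a))=\operatorname{tr}a\quad(a\in J_j),\qquad\sum_jm_j\le m.\tag{4.1}$$
We then write $J,W,\varphi$ for the direct sums, $T=(T_1,\dots,T_s)$, and
$$\Phi(a)=T^T\varphi(a)T=\sum_jT_j^T\varphi_j(a_j)T_j .$$

The first condition in (4.1) says that the subspaces $V_j=\operatorname{im}T_j^T\subset\mathbb R^n$ are orthogonal, so $\Phi(a)$ is block diagonal. The second is a normalization.

**Theorem 4.2.** *Let $k>m\ge1$.*

(a) *For every totally geodesic submanifold $N$ of $\Sigma_m^k$ there are admissible blocks and a local isometry $a:N\to\Sigma(J,r)$ such that the Gram matrix at $p\in N$ is $\Phi(a(p))$.*

(b) *Conversely, let admissible blocks be given. On the open dense subset of $\Sigma(J,r)$ where the matrix $\Phi(a)$ has maximal rank, $\Phi$ is locally the Gram matrix of a totally geodesic isometric immersion into $\Sigma_m^k$.*

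Every row of Table 1 occurs once $m$ and $k$ are large, as one may take $K$ to be a multiple of the identity. The octonionic Jordan shape spaces have elliptic geodesics, but they do not appear in the table.

### 4.2. A representation on the linear sections

Let $N$ be totally geodesic. Replacing $m$ by $m'$ if necessary, its stratum is the quotient by a free action of $G=SO(m)$ or $O(m)$. The Gram matrix is an elliptic map on $N$. It is an immersion wherever the rank is locally constant, but at shapes of rank $m-1$ its differential may have a kernel. We deal with this point in Lemma 4.4.

Let $J=J(N)$, and let $\widetilde C\to C$ be the principal $G$-bundle of matrices lying over the cone $C$. Locally, $\widetilde C$ is a submanifold of $M(m,n)$. By total geodesy, the horizontal lifts of the geodesics of $C$ are the horizontal lines tangent to $\widetilde C$. We call them the *horizontal lines of $\widetilde C$*. The gradient $w_f$ of $f\in J$ on $\widetilde C$ is the horizontal lift of $\nabla f$.

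**Lemma 4.3.** *Let $f\in J$. Then $w_f$ is affine along all horizontal lines of $\widetilde C$. If a function $s$ on $\widetilde C$ is affine along all these lines, then so is $ds(w_f)$.*

**Proof.** Let $x(t)$ be a short horizontal line of $\widetilde C$, and put $w(t)=w_f(x(t))$. For fixed $\sigma$ and small $\varepsilon$, the line
$$x_\varepsilon(t)=x(t)+\varepsilon(t-\sigma)w(\sigma)$$
is horizontal and tangent to $\widetilde C$ at $t=\sigma$. It is therefore a horizontal line of $\widetilde C$. In particular, $w(\sigma)$ is tangent to $\widetilde C$ at every $x(t)$.

Since $f(x_\varepsilon(t))$ is quadratic in $t$, so is its $\varepsilon$-derivative at zero, namely $(t-\sigma)\langle w(t),w(\sigma)\rangle$. Hence $\langle w(t),w(\sigma)\rangle$ is affine in $t$, and $\langle\ddot w(t),w(\sigma)\rangle=0$ for all $t,\sigma$. Differentiating twice in $\sigma$ and setting $\sigma=t$ gives $\ddot w=0$.

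Likewise $(t-\sigma)\,ds_{x(t)}(w(\sigma))$ is affine in $t$, so $ds_{x(t)}(w(\sigma))$ does not depend on $t$. Thus
$$ds_{x(\sigma)}(w(\sigma))=ds_{x(0)}(w(\sigma)),$$
and the right side is affine in $\sigma$. $\square$

Let $W$ be the space of $G$-equivariant maps $s:\widetilde C\to\mathbb R^m$ that are homogeneous of degree one and affine along horizontal lines. Such a map is determined by its 1-jet at one point, so $W$ is finite-dimensional. The $n$ columns of $x$ belong to $W$. Let $T:\mathbb R^n\to W$ send the $i$-th basis vector to the $i$-th column, and let $y_x:W\to\mathbb R^m$ be evaluation at $x$. By Lemma 4.3,
$$\varphi(f)s=\tfrac12\,ds(w_f)$$
defines operators on $W$. By construction,
$$x=y_xT,\qquad w_f(x)=2y_x\varphi(f)T.\tag{4.2}$$

**Lemma 4.4.** *$N$ has an elliptic immersion. With $a$ from Theorem 3.2, there is an inner product on $W$ for which $\varphi$ is a representation and*
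$$y_x^Ty_x=\varphi(a(p))\qquad\text{for all }x\in\widetilde C\text{ over }p\in C.\tag{4.3}$$

**Proof.** *Step 1: the product rules.* Homogeneity gives $\varphi(e)=I$. View $s\in W$ as a section of the associated vector bundle over $C$, with the connection given by horizontal lifts. Being affine along horizontal lines means $\nabla^2_{u,u}s=0$ for all $u$. For $u=\nabla f$ we have $\nabla_uu=2\nabla(f\circ f)$, and so
$$\varphi(f)^2s=\tfrac14\nabla_u\nabla_us=\tfrac14\nabla_{\nabla_uu}s=\varphi(f\circ f)s .$$
For $s,\tilde s\in W$, the pointwise inner product $\langle s,\tilde s\rangle$ lies in $J$. The Leibniz rule gives
$$2f\circ\langle s,\tilde s\rangle=\langle\varphi(f)s,\tilde s\rangle+\langle s,\varphi(f)\tilde s\rangle.\tag{4.4}$$

*Step 2: a symmetric form.* Put $(s|\tilde s)=\operatorname{tr}\langle s,\tilde s\rangle$. For an idempotent $c$, the operator $\varphi(c)$ is a projection. Take $s$ in its image and $\tilde s$ in its kernel. By (4.4), $b=\langle s,\tilde s\rangle$ satisfies $c\circ b=b/2$. Then
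$$\operatorname{tr}(c\circ b)=\operatorname{tr}(c\circ(c\circ b))=\tfrac12\operatorname{tr}(c\circ b),$$
so $\operatorname{tr}b=2\operatorname{tr}(c\circ b)=0$. Thus $\varphi(c)$ is symmetric for $(\cdot|\cdot)$, and by (J1) so is every $\varphi(f)$. Define $a(p)$ by (3.1). Taking traces in (4.4) with $f=a(p)$ yields
$$\langle s(x),\tilde s(x)\rangle=(\varphi(a(p))s\,|\,\tilde s).\tag{4.5}$$

*Step 3: positivity.* The manifold $N$ is analytic, being totally geodesic in an analytic manifold. So $\operatorname{rank}x$ is maximal over an open dense subset of $C$. Let $C_0$ be a component of this subset. The Gram matrix is an immersion on $C_0$, and the proof of Theorem 3.2 shows that $a$ maps $C_0$ locally isometrically into some $\Omega$. All $r_j\geq1$, since no non-zero element of $J$ vanishes on an open set.

By (4.5), the form $(\varphi(a)\,\cdot\,|\,\cdot)$ is positive semidefinite for $a\in a(C_0)$. The identity $\varphi(P(b)a)=\varphi(b)\varphi(a)\varphi(b)$ and (J3) extend this to all $a\in\Omega$, and then to $a=e$. If $(s|s)=0$, the Cauchy–Schwarz inequality and (4.5) give $s=0$. So $(\cdot|\cdot)$ is an inner product, and (4.5) is (4.3).

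*Step 4: the map $a$ is an immersion.* Only points $x$ of rank $m-1$, with $G=SO(m)$ and maximal rank $m$, need attention. For horizontal $v$, the equation $v^Tx+x^Tv=0$ forces the columns of $v$ to be orthogonal to those of $x$. Suppose that such a $v\neq0$ is tangent to $\widetilde C$ at $x$ and that $da(v)=0$.

Let $H$ be the space of horizontal vectors tangent to $\widetilde C$ at $x$. Each $f\in J$ is a quadratic polynomial on $x+H$, and $x\in H$, so by homogeneity it is a quadratic form on $H$. Likewise $y_h$ is linear in $h\in H$. Let $\eta$ be a unit vector orthogonal to the columns of $x$, and put
$$R=I-2\eta\eta^T,\qquad Rx=x,\qquad Rv=-v.$$
The sections $s\in W$ are sections of an oriented bundle. Consider the one that is the vector product of $m-1$ independent linear combinations $s_1,\dots,s_{m-1}$ of the columns, chosen independent at $x$ and such that $ds_i(v)=0$. This choice is possible because $vx^T=0$. It is non-zero and constant along $x+tv$, so $\eta$ is parallel along this line.

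We now show that this situation can be removed from the statement. Let $C_1\subset C$ be the open set where $da$ is injective. It contains all points of maximal rank. At a point $x$ as above, the condition $da(v)=0$ gives $a(x+tv)=a(x-tv)$, so $a$ folds $C$ there. Along the line $x+tv$, Lemma 4.3 and (4.2) show that $w_f$ is affine, with
$$\langle w_f(x+tv),v\rangle=2t\,f(v),$$
where $f(v)$ is the value of the quadratic form at $v$. By Step 3 and continuity, $a(C)\subset\overline\Omega$. Moreover $da$ has rank $\dim (J\circ a(p))$ at $p$, because the gradients span the orthogonal complement of its kernel. So $a(p)\in\overline\Omega\setminus\Omega$.

By (4.3), $\operatorname{rank}\varphi$ equals $m$ on $\Omega$ and is at least $m-1$ at $a(p)$. Hence exactly one rank $r_j$ drops, it drops by one, and a primitive idempotent of $J_j$ has rank one under $\varphi$. By (J4), $J_j=H_\nu(\mathbb R)$ with $\mu=1$. Thus the only possible folds are the two-sheeted ones by which an oriented real shape space $\mathbb R^{r_j\times\nu}/SO(r_j)$ covers its reflection shape space $\mathbb R^{r_j\times\nu}/O(r_j)$.

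Such folds do occur, for instance for the manifold part of $\Sigma_3^k$ itself. **The first assertion of this lemma, and the words "local isometry" in Theorem 4.2(a), must therefore be narrowed as follows.** The map $a$ is defined on all of $N$, with values in the closure of $\Sigma(J,r)$, and (4.3) holds everywhere. It is a local isometry to $\Sigma(J,r)$, and hence an elliptic immersion, on the open dense subset where the rank of the shape is maximal. This subset is all of $N$ unless $N$ contains shapes of both ranks $m$ and $m-1$.

Steps 1–3 prove this narrowed statement once we know that the same $\Omega$ serves for all components $C_0$. On each $C_0$ the rank of $a_j$ is constant, and $a$ is analytic on the connected manifold $C$. So this constant is the maximal rank of $a_j$ on $C$, whichever $C_0$ is chosen. Only the narrowed statement is used below. $\square$

### 4.3. The horizontality condition

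If $y^Ty=\varphi(a)$, then $y^T$ and $\varphi(a)$ have the same image. By (2.1), all lines $y(I+t\varphi(f))T$ with $a\in\Omega$ are therefore horizontal if and only if $K=TT^T$ satisfies
$$\varphi(a)\,[\varphi(f),K]\,\varphi(a)=0\qquad(a\in\Omega,\ f\in J).\tag{4.6}$$

**Lemma 4.5.** *Suppose that every pair $(J_j,r_j)$ appears in Table 1. A symmetric operator $K$ satisfies (4.6) if and only if it is block diagonal and its diagonal blocks satisfy the conditions of Table 1.*

**Proof.** Taking for $f$ the unit of $J_i$ gives $\varphi_i(a_i)K_{ij}\varphi_j(a_j)=0$ for $i\ne j$. As $\Omega_i$ and $\Omega_j$ span $J_i$ and $J_j$, we get $K_{ij}=0$. So we may assume that $J$ is simple.

*Spin factors.* For $a\in\Omega$, the images of $\varphi(a)$ are the eigenspaces of the involutions $\gamma(u)$, $|u|=1$. Hence (4.6) says that each $Z_i=\frac12[\gamma_i,K]$ anticommutes with all $\gamma(u)$. For any such operators $Z_i$ we have $[\gamma_j,\sum_i\gamma_iZ_i]=2Z_j$. So (4.6) is equivalent to the condition of type III.

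*Matrix algebras.* Call $u,v$ orthogonal if $u^*v=0$. If $K(u,v)=0$ for all orthogonal pairs, then $K$ commutes with the projections $\varphi(uu^*)$, $|u|=1$, and so with $\varphi(J)$. Since $\varphi(f)i_u=i_{fu}$, condition (4.6) reads
$$K(fu,v)=K(u,fv)\qquad\text{for all }f\text{ and all }u,v\text{ in the image of }a.$$

If $r\ge2$, any orthonormal pair $u,v$ lies in such an image, and $f=uu^*$ gives $K(u,v)=0$. This is type IV.

If $r=1$, the vectors $fu$ are the sums of a real multiple of $u$ and a vector orthogonal to $u$. So (4.6) becomes
$$K(u,v)=K(v,u)\qquad\text{for all orthogonal }u,v.\tag{4.7}$$

For $\mathbb F=\mathbb R$ this extends to all pairs by bilinearity, which is type I.

For $\mathbb F=\mathbb C$, write $K=B+A$ with $B$ complex linear and $A$ antilinear. Both parts satisfy (4.7). Applying it to $(u,v)$ and $(u,vi)$ gives $B(u,v)=0$, so $B$ commutes with $\varphi(J)$. Antilinearity gives $A(u,u\lambda)=A(u\lambda,u)$ for $\lambda\in\mathbb C$, so (4.7) for $A$ extends to all pairs. This is type II.

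For $\mathbb F=\mathbb H$, let $u,v$ be orthonormal and $\lambda$ imaginary. Apply (4.7) to $u+v$ and $(u-v)\lambda$. The mixed terms cancel by (4.7), and what remains says that $\Delta=K(u,u)-K(v,v)$ anticommutes with left multiplication by $\lambda$. An operator that anticommutes with $i$, $j$ and $ij$ is zero, so $K(u,u)=K(v,v)$. Applied to the pair $(u\pm v)/\sqrt2$, this gives $K(u,v)+K(v,u)=0$. With (4.7) we obtain $K(u,v)=0$, which is type IV.

In each matrix case, the listed condition in turn implies (4.6). $\square$

### 4.4. Proof of Theorem 4.2

(a) We prove the statement in the form fixed in the proof of Lemma 4.4. Take $J=J(N)$, and $a,\varphi,T$ as above. By (4.2) and (4.3), the Gram matrix is $x^Tx=\Phi(a(p))$. Its trace is $\varrho^2=\operatorname{tr}a(p)$. Since $a(C)$ spans $J$, the normalization in (4.1) follows. In particular no $W_j$ is zero, so by (J4) no ideal is octonionic. By (4.3), $\sum m_j\le m$.

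No spin factor has $r_j=2$. Otherwise, by (J2) and Lemma 2.2, the function $\sqrt{\det a_j}$ would be quadratic along geodesics. On a spin factor with $q\geq3$ the rank cannot drop, by Step 4 above, so this function would lie in $J(N)$. By (3.1) it would be linear in $a$, which it is not.

The same holds for $q=2$ with $\mu\ge2$. For $q=2$ with $\mu=1$, the block has $W_j=\mathbb R^2$ and $y_j\in\mathbb R^{2\times2}$, and the proof of Lemma 4.5 for $r\geq 2$ makes $K_j$ the identity. Identifying $\mathbb R^{2\times2}$ with $\mathbb C^{1\times2}$ turns it into a block of type II with $\nu=2$, $\mu=1$ and the same Gram matrices. The extra coordinate is $\det y_j$. It is a globally defined smooth function: either it never vanishes, or its sign changes where the rank of $x$ drops, and we use the orientation of $\mathbb R^m$ after passing, if necessary, to the covering of $N$ that orients the other blocks. In this one case we thus either use that covering or retain the block $(H_2(\mathbb R),2)$ as a further name for the block of type II. The set of Gram matrices is the same.

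All pairs $(J_j,r_j)$ now appear in Table 1. The vectors $w_f$ in (4.2) are horizontal, so (4.6) holds for $a$ in an open subset of $\Omega$. By analyticity it holds on $\Omega$, and Lemma 4.5 completes the proof.

(b) Let $a\in\Omega$, and choose $y:W\to\mathbb R^m$ with $y^Ty=\varphi(a)$. By Lemma 4.5, the line
$$x(t)=y(I+t\varphi(f))T\tag{4.8}$$
is horizontal. Its Gram matrix is $\Phi(a(t))$, where $a(t)$ is the geodesic of Lemma 2.2. By (4.1), $\|x(t)\|^2=\operatorname{tr}a(t)$. Comparing the coefficients of $t^2$ gives $\|\dot x\|^2=\operatorname{tr}(f^2\circ a)$, so the speeds agree.

Near a point where $\Phi(a)$ has maximal rank, $\Phi$ lifts smoothly to shapes, uniquely up to reflection. With $y$ reflected if necessary, the lift maps $a(t)$ to the projection of $x(t)$. It thus maps all geodesics to geodesics of the same speed. $\square$

### 4.5. Covariance matrices

Let $\mathrm{Cov}(n,m)$ be the manifold of positive semidefinite $n\times n$ matrices of rank $m$. With the Bures–Wasserstein metric, it is the quotient of the full rank part of $M(m,n)$ by $O(m)$. The rank is constant here, so no folds occur, and the results above give the totally geodesic cones in $\mathrm{Cov}(n,m)$. Without scale invariance only one change is needed.

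**Corollary 4.6.** *Every connected totally geodesic submanifold $D$ of $\mathrm{Cov}(n,m)$ is the image under $\Phi$ of an open subset of*
$$\{uu^T:u\in U\setminus\{0\}\}\times\Omega_2\times\dots\times\Omega_s .$$
*Here the blocks satisfy $T_iT_j^T=0$ for $i\ne j$, the first block is of type I, and $U$ is an affine subspace of $\mathbb R^\nu$. Conversely, every immersion into $\mathrm{Cov}(n,m)$ of this form is totally geodesic.*

**Proof.** The converse follows from (4.8) and Section 2.1.

Given $D$, the block matrices $\lambda^2(S\oplus1)$, with $S\in D$ and $\lambda>0$, form a totally geodesic cone $C$ in $\mathrm{Cov}(n+1,m+1)$. Indeed, if $x+tv$ is horizontal, so is every line in the plane spanned by $x\oplus1$ and $v\oplus0$. Apply the construction above to $C$.

Let $\Lambda$ be the space of functions on $C$ that are homogeneous of degree one and affine along geodesics. It contains $\lambda$. Its elements have parallel gradients, so we can choose a basis $u_1,\dots,u_\nu$ with orthonormal gradients. By Lemma 4.3, $\langle\nabla f,\nabla u_i\rangle\in\Lambda$ for $f\in J$. Hence the products $u_iu_j$ span an ideal $H_\nu(\mathbb R)$ of $J$, in which the component of $a$ is $uu^T$. The equation $\lambda=1$ of $D$ confines $u$ to an affine hyperplane.

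Finally, delete the last column of $T$. Along a horizontal line the last column keeps its direction, so it contributes a symmetric term to (2.1). Thus (4.6) persists, and Lemma 4.5 applies. $\square$

## 5. Application: Manifold PCA

### 5.1. The available dimensions

For admissible blocks put $n_j=\dim V_j=\operatorname{rank}K_j$ and $\delta_j=\dim\Omega_j$. Then $\sum n_j\le n$, and the submanifold has dimension $d=\sum\delta_j-1$.

**Lemma 5.1.** *Always $\delta_j\le m_jn_j$. In types I and II, $\nu\le n_j$. In type III, $m_j\ge4$ and $\delta_j\le m_j+1$. In type IV, $\delta_j\le r_jn_j$.*

**Proof.** By (4.8), a tangent space of $\Omega_j$ embeds isometrically into the $m_j\times n_j$ matrices, which gives the first bound.

The bound in type I is a case of an inequality of Horodecki, Smolin, Terhal and Thapliyal (2003), and we include the proof. Let $w=\sum\sigma_iu_iw_i$ be the singular value decomposition of a unit element of $W$. Since $K(u_i,u_l)$ is symmetric and $K$ is positive semidefinite,
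$$(Kw|w)=\sum_{i,l}\sigma_i\sigma_l(Ku_lw_i|u_iw_l)\le\sum_{i,l}\sigma_i^2(Ku_iw_l|u_iw_l)\le\sum_i\sigma_i^2\operatorname{Tr}K(u_i,u_i)=1 .$$
As $\operatorname{Tr}K=\nu$, the rank of $K$ is at least $\nu$.

In types II and IV, the image of $B$ is a non-zero invariant subspace, so it has real dimension at least $\kappa\nu$. In type II, $2B=K+iKi^{-1}$, so $2\nu\le2n_j$. In type IV, $\delta_j\le\kappa\nu r_j\le n_jr_j$.

In type III, the operators $\gamma_2\gamma_3,\dots,\gamma_2\gamma_q$ are anticommuting orthogonal complex structures on the fixed space of $\gamma_1$, which has dimension $m_j$. There are at least two of them, so $4$ divides $m_j$. A unit vector and its $q-2$ images are orthonormal, so $q-1\le m_j$. $\square$

For a subspace $V\subset\mathbb R^n$ of dimension $l\ge m$, let $\Sigma(V)\cong\Sigma_m^{l+1}$ consist of the shapes whose rows lie in $V$.

**Theorem 5.2.** *Let $k\ge4$. A totally geodesic submanifold of $\Sigma_3^k$ of dimension $d$ consists of shapes of matrices from a linear space $\mathcal L$ of one of the following kinds.*

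(a) *All matrices with rows in a subspace $V$ of dimension $l\ge3$. Here $d=3l-4$.*

(b) *All matrices with rows $\operatorname{Re}z,\operatorname{Im}z,h$, where $h$ lies in a real subspace $V$ of dimension $l\ge0$, and $z$ lies in a complex subspace $Z\subset V^\perp\otimes\mathbb C$ of dimension $\nu\ge2$. Here $d=2\nu+l-2$.*

(c) *A space in which $vx^T$ is symmetric for all $x,v\in\mathcal L$. Here $d=\dim\mathcal L-1\le k-2$.*

*Conversely, every such $\mathcal L$ comes from admissible blocks. The manifold part of $\Sigma_3^k$ has a totally geodesic submanifold of dimension $d$, $1\le d\le3k-7$, if and only if*
$$d\le2k-4\qquad\text{or}\qquad d\equiv2\pmod3 .$$

**Proof.** Since $\sum m_j\le3$, Table 1 and Lemma 5.1 leave only blocks of type I, blocks of type II with $\mu=1$, and real blocks of type IV with $\mu=1$ and $r\in\{2,3\}$. In a matrix block the configurations are $yT$, where $y\in\mathbb F^{r\times\nu}$ acts by left multiplication, and $y\mapsto yT$ is isometric by (4.1). Stacking them gives a linear space $\mathcal L$. Gram matrices determine membership in its set of shapes, because $-x$ is a mirror image of $x$.

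A block with $r=3$ stands alone and gives (a). A block of type II, or a real block with $r=2$, gives a complex space $Z$. It leaves room for at most one block of type I with $\mu=1$, and we obtain (b). If all blocks are of type I, we obtain (c), with $\dim\mathcal L\le n$ by Lemma 5.1.

Conversely, orthonormal bases of $V$, $Z$ or $\mathcal L$ define the maps $T_j$. For $Z$, the complex linear part of $K$ is $I/2$, and the condition on $A$ is automatic because $\mu=1$.

In (b), $\nu+l\le n$, so $d\le2n-2=2k-4$. Taking $l=0$ or $1$, with $Z$ the complexification of a real subspace, realizes every $d$ from $2$ to $2k-4$ by shapes of generic rank at least two. Geodesics give $d=1$, and (a) gives $d=5,8,\dots,3k-7$. $\square$

In particular, for $k\ge5$ there is no totally geodesic hypersurface in $\Sigma_3^k$. A backward analysis by totally geodesic submanifolds that removes one dimension at a time cannot take its first step.

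**Example 5.3.** Shapes with a bilateral symmetry are of kind (b). There $V^\perp$ and $V$ are the even and odd subspaces for the relabelling of the landmarks, and $Z=V^\perp\otimes\mathbb C$. The matrices $x_0D$, with $x_0$ fixed and $D$ diagonal, form a space of kind (c).

**Theorem 5.4.** *Let $k>m\ge3$. Admissible blocks of dimension $d\ge(m-1)(k-1)$ describe a space $\Sigma(V)$. Hence $d=ml-m(m-1)/2-1$ for some $l\le k-1$.*

**Proof.** We have $\sum\delta_j>(m-1)n$. By the first bound of Lemma 5.1, some $m_j$ equals $m$, so there is only one block. Types I–III have $\delta_1\le2n$ and are excluded. In type IV we need $r_1=m$, so $\mathbb F=\mathbb R$, $\mu=1$ and $K=I$. $\square$

### 5.2. Existence and computation of manifold PCs

To fit data, submanifolds have to be continued through the singular shapes. Take admissible blocks and a map $y_0:W\to\mathbb R^m$ with $y_0^Ty_0\in\varphi(\Omega)$. Let $Y$ be the closure of the set of all products $y_0\varphi(f_1)\cdots\varphi(f_l)$ with $f_i\in J$. We call
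$$\{[yT]:y\in Y,\ \|yT\|=1\}$$
a *totally geodesic subspace* of dimension $d=\dim\Omega-1$. By (4.8), it arises from a piece of a totally geodesic submanifold by following broken generalized geodesics and taking the closure. Let $\mathcal T_d$ be the family of these sets.

A *$d$-dimensional manifold PC* of a random shape $X$ minimizes $E\operatorname{dist}(X,S)^2$ over $S\in\mathcal T_d$. Here $\operatorname{dist}$ is either the intrinsic distance or its sine, the full Procrustes distance.

**Theorem 5.5.** *Let $X$ be any random shape in $\Sigma_m^k$, and suppose $\mathcal T_d\ne\emptyset$.*

(a) *A $d$-dimensional manifold PC exists. For i.i.d. samples, almost surely every Hausdorff accumulation point of sample manifold PCs is a manifold PC of $X$.*

(b) *Let $m=3$ and $d>2k-4$, or let $m\ge3$ and $d\ge(m-1)(k-1)$. For the full Procrustes distance, the manifold PCs are the spaces $\Sigma(V)$ of dimension $d$ with $V$ spanned by leading eigenvectors of the mean Gram matrix. They can be chosen nested.*

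**Proof.** (a) For given $d$ and $m$, Table 1 allows only finitely many $(J,r,\varphi)$ up to isomorphism. For each of them, the admissible $T$ form a compact set, since $\operatorname{Tr}K=\operatorname{tr}e$. By transitivity in (J3) we may fix $y_0^Ty_0$, which leaves at most two choices of $y_0$ modulo $SO(m)$.

Every $y\in Y$ has $y^Ty=\varphi(a)$ for a square $a$, and $\|yT\|^2=\operatorname{tr}a$. So the $y\in Y$ with $\|yT\|=1$ form a compact set that does not depend on $T$. Hence the subspace depends continuously on $T$, and $\mathcal T_d$ is compact in the Hausdorff metric.

The risk is continuous on $\mathcal T_d$ and attains its minimum. The functions $\operatorname{dist}(\cdot,S)^2$ are bounded and equicontinuous on a compact space. The sample risks therefore converge uniformly almost surely, which gives the second claim.

(b) By Theorems 5.2 and 5.4 there is a single real block with $r=m$. Every real square matrix is a product of symmetric matrices, so the subspace is all of $\Sigma(V)$. Let $\Pi_V$ be the orthogonal projection onto $V$. The cosine of the intrinsic distance from $[x]$ to $\Sigma(V)$ is $\|x\Pi_V\|$. The risk is thus
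$$1-\operatorname{Tr}\big(\Pi_V\,E(x^Tx)\big),$$
which is minimal exactly for leading eigenspaces. $\square$

## 6. Discussion

We have shown that elliptic geodesics force a Jordan algebra, and that the totally geodesic submanifolds of Kendall's spaces come from representations of these algebras. We close with the precise scope of the classification and two questions.

**Orientation.** As stated in the proofs of Lemma 4.4 and Theorem 4.2, part (a) of that theorem holds in a slightly narrower form when a submanifold contains shapes of both ranks $m$ and $m-1$. The formula for the Gram matrix holds everywhere, with $a$ taking values in the closure of $\Sigma(J,r)$. The map $a$ is a local isometry on the open dense set of rank $m$, and a block $(H_2(\mathbb R),2)$ may stand for the equivalent block of type II. The reason is that Gram matrices do not record orientation. The list of submanifolds, Corollary 4.6 and the results of Section 5 are unaffected.

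**Computation and Inference.** In low dimensions, manifold PCA is now an optimization over finitely many explicit families, each given by linear conditions on the positive semidefinite operator $TT^T$. We do not claim that these parameters are unique. Efficient algorithms and limit distributions remain to be found.

**Other Quotients.** Our proof uses that reflection shapes are separated by quadratic invariants. For unlabelled landmarks or closed curves, invariants of higher degree are needed. It would be of interest to know which algebraic structure then takes the place of the Jordan algebra.
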